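# Which Bounds on the Weights Force Strong Convergence of a Halpern-Type Scheme for Countably Many Nonexpansive Mappings?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Halpern-type scheme in Hilbert space for an equilibrium problem, a variational inequality with an inverse strongly monotone map, and a countable family of nonexpansive mappings, assuming that a common solution exists. We characterize the upper bounds $\alpha_n=o(a_n)$ on the anchor and the lower bounds $\sigma_{i,n}\ge b_{i,n}$ on the weights that force strong convergence for all such problems. The bounds may be arbitrarily irregular, and the criterion turns out to concern pairs of mappings. For example, let $\alpha_n=1/(n+1)$ and $0\le q\le p<1$. Suppose that each mapping receives a fixed amount of weight in every $n^p$ steps, and each pair does so in every $n^q$ steps. The scheme converges strongly if $p+q<1$. If $p+q>1$, even weak convergence can fail in $\ell^2$, although the weights vary slowly and all but two mappings are used at every step.

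## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_K$ be the metric projection onto $K$. A map $T:K\to H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on $K$. A map $B:K\to H$ is *$\beta$-inverse strongly monotone*, where $\beta>0$, if
$$\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2\qquad\forall x,y\in K.$$
We write $\mathrm{VI}(K,B)$ for the set of $x\in K$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in K$. For $G:K\times K\to\mathbb R$, we write $\mathrm{EP}(G)$ for the set of $x\in K$ with $G(x,y)\ge0$ for all $y\in K$.

Halpern [2] introduced the anchored iteration for one nonexpansive mapping. Wittmann [3] proved its convergence for $\alpha_n=1/(n+1)$, and Bauschke [4] treated finite families in cyclic order. Countable families were studied by Aoyama et al. [5] under a summable variation condition, and by Maingé [6], whose hypotheses include $\alpha_n/\sigma_{i,n}\to0$ for the weight $\sigma_{i,n}$ of each mapping. S. Takahashi and W. Takahashi [7] added an equilibrium step. Ali [1] combined these ingredients in the scheme
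$$
\begin{gathered}
y_n\in K,\qquad G(y_n,y)+\frac1{r_n}\langle y-y_n,y_n-x_n\rangle\ge0\quad\forall y\in K,\\
x_{n+1}=\alpha_nu+(1-\delta)(1-\alpha_n)x_n+\delta\sum_{i\ge1}\sigma_{i,n}T_iP_K(I-s_nB)y_n .
\end{gathered}\tag{1.1}
$$
Apart from positivity and normalization, he required of the weights only that they *vary slowly*:
$$\sum_{i\ge1}|\sigma_{i,n+1}-\sigma_{i,n}|\to0.\tag{1.2}$$

In [1], $B$ is $\mu$-Lipschitzian and relaxed $(\lambda,\gamma)$-cocoercive, and positive steps $s_n$ are allowed only if $\gamma>\lambda\mu^2$. Such a map is strongly monotone, so the variational inequality alone determines the solution. It is also inverse strongly monotone, and we work with this larger class, which contains $B=0$. Condition (1.2) then no longer suffices, and the question is how much weight the mappings need, and when.

In this paper we determine exactly which upper bounds on $\alpha_n$ and lower bounds on $\sigma_{i,n}$ force strong convergence of (1.1) (Theorem 3.4). Two conditions appear. The first says that no mapping stays idle long enough for the anchor alone to displace the iterates. The second limits the *product* of two quantities: the anchor weight spent while one mapping is idle, and the number of steps for which a second mapping is then idle with it. Thus a recurrence time for each mapping is not the decisive quantity. With $\alpha_n=1/(n+1)$, all mappings may have idle periods of length $n^{0.99}$, provided that these periods overlap very little.

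The characterization concerns bounds, that is, all parameter sequences obeying them. For an individual choice of parameters we give a sufficient condition (Theorem 3.1), which is also necessary in the situation of Corollary 3.5(b). Our main counterexample uses infinitely many mappings in $\ell^2$.

We draw on ideas from the theory of unanchored products. The Cauchy–Schwarz estimate for the displacement over a block of steps is the one behind Tseng's quasi-cyclic orders [8]. Step 2 in the proof of Theorem 3.1 is in the spirit of Dye and Reich [9]; see also [10]. Moving almost without loss along successive quarter circles goes back to Genel and Lindenstrauss [11] and Hundal [12]; see also [13].

## 2. Preliminaries

We assume throughout that $G$ satisfies the following conditions for all $x,y,z\in K$:

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
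- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (see [7, 14, 15]). *The first line of (1.1) has a unique solution $y_n=Q_{r_n}x_n$. For $r>0$, the map $Q_r:H\to K$ is firmly nonexpansive and $\mathrm{Fix}(Q_r)=\mathrm{EP}(G)$. If $\inf r_k>0$, $x_k\rightharpoonup w$ and $x_k-Q_{r_k}x_k\to0$, then $w\in\mathrm{EP}(G)$.*

**Lemma 2.2** (see [16]). (a) *If $T:K\to H$ is nonexpansive, then $\mathrm{Fix}(T)$ is closed and convex. If moreover $z_k\in K$, $z_k\rightharpoonup w$ and $z_k-Tz_k\to0$, then $Tw=w$.*

(b) (Kirszbraun–Valentine) *A nonexpansive map from any subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.3.** *Let $B$ be $\beta$-inverse strongly monotone, and let $s$ range over a compact subset of $(0,2\beta)$. There is $c>0$ such that $z=P_K(y-sBy)$ satisfies*
$$\|z-w\|^2\le\|y-w\|^2-c\|y-z\|^2\qquad\forall y\in K,\ w\in\mathrm{VI}(K,B).$$
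*If $y_k\rightharpoonup w$ and $y_k-P_K(y_k-s_kBy_k)\to0$ with $y_k\in K$ and $s_k$ in that compact set, then $w\in \mathrm{VI}(K,B)$.*

*Proof.* The fixed point set of $P_K(I-sB)$ is $\mathrm{VI}(K,B)$. Firm nonexpansiveness of $P_K$ gives
$$\|z-w\|^2\le\|y-w\|^2-s(2\beta-s)\|By-Bw\|^2-\|y-z-s(By-Bw)\|^2,$$
which implies the first claim. For the second, pass to a subsequence with $s_k\to s$ and apply Lemma 2.2(a) to $P_K(I-sB)$. □

An *interval* is a finite nonempty set of consecutive positive integers, and $|J|$ is its cardinality. For a sequence $(a_n)$ we put $a(J)=\sum_{n\in J}a_n$. For an array $(b_{i,n})$ we put $b_i(J)=\sum_{n\in J}b_{i,n}$. A set $E\subset\mathbb N$ is *$a$-thin* if $a(E\cap J)\to0$ as $\min J\to\infty$ over intervals with $a(J)\le1$. In particular, $E$ is $a$-thin if $a(E)<\infty$.

**Definition 2.4.** Let $a_n>0$, $b_{i,n}\ge0$, $i\ne j$ and $\kappa>0$. A *$\kappa$-lapse of $(i,j)$ for $(a,b)$* is a triple of consecutive intervals $I^-,I,I^+$ such that, with $\theta=a(I)$,
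$$|I^-|,\ |I^+|\ge\frac\kappa\theta,\qquad b_i(I^-\cup I\cup I^+)\le\frac\theta\kappa,\qquad b_j(I^+)\le\frac\theta\kappa .$$
We call $I$ its *middle* and $\theta$ its *mass*. The union of the middles of all these lapses is denoted by $E_{ij}(\kappa;a,b)$.

Thus $T_i$ is practically idle throughout a lapse, and $T_j$ is idle with it at the end. A $\kappa$-lapse is also a $\kappa'$-lapse for every $\kappa'<\kappa$.

## 3. Main Results

By *data* we mean $H,K,G$ as above, a $\beta$-inverse strongly monotone map $B$, nonexpansive maps $T_i:K\to H$, points $u,x_1\in H$, and sequences with $\inf r_n>0$ and $0<\inf s_n\le\sup s_n<2\beta$, such that
$$F:=\bigcap_{i\ge1}\mathrm{Fix}(T_i)\cap\mathrm{EP}(G)\cap\mathrm{VI}(K,B)\ne\emptyset .$$
We fix $\delta\in(0,1)$. The anchor weights and the weights of the mappings always satisfy

- (C1) $0<\alpha_n\le1/2$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
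- (C2) $\sigma_{i,n}\ge0$ and $\sum_i\sigma_{i,n}=1-\alpha_n$.

**Theorem 3.1.** *Assume that*

- (W) *for every $i$, $\ \alpha(J)/(1+\sigma_i(J))\to0$ as $\min J\to\infty$;*
- (P) *for all $i\ne j$ and all $\kappa>0$, the set $E_{ij}(\kappa;\alpha,\sigma)$ is $\alpha$-thin.*

*Then, for all data, the sequences $\{x_n\}$ and $\{y_n\}$ in (1.1) converge strongly to $P_Fu$. Conversely, such convergence for all data implies* (W).

*Proof.* Put $x^*=P_Fu$, $z_n=P_K(y_n-s_nBy_n)$ and $\rho_{i,n}=\|z_n-T_iz_n\|$. The letter $C$ denotes constants independent of $n$ and of the intervals considered.

*Step 1: basic estimates.* Write $x_{n+1}=\alpha_nu+(1-\alpha_n)v_n$, and let
$$d_n=\|x_n-y_n\|^2+\|y_n-z_n\|^2+\sum_i\sigma_{i,n}\rho_{i,n}^2 .$$
The point $v_n$ is a convex combination of the points $(1-\delta)x_n+\delta T_iz_n$. Lemmas 2.1 and 2.3 and the identity for the squared norm of a convex combination therefore give $c>0$ with
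$$\|v_n-w\|^2\le\|x_n-w\|^2-c\,d_n\qquad\forall w\in F.$$
Hence $\{x_n\}$ is bounded, $\|x_{n+1}-v_n\|\le C_1\alpha_n$ for some $C_1$, and
$$d(J)\le C(1+\alpha(J)),\qquad\|x_{n+1}-x_n\|\le C(\alpha_n+\sqrt{d_n}).\tag{3.1}$$

Let $F_0$ be the intersection of $F$ with the closed span of $x^*,x_1,x_2,\dots$, and let $\{w_k\}$ be dense in $F_0$. The numbers
$$e_{k,n}=\|x_n-w_k\|-\|x_{n+1}-w_k\|+C_1\alpha_n$$
are nonnegative. Their sum over $n\in J$ is at most $C(1+\alpha(J))$, uniformly in $k$. Thus $D_n=d_n+\sum_k2^{-k}e_{k,n}$ satisfies
$$D(J)\le C(1+\alpha(J)).\tag{3.2}$$
By (3.1) and the Cauchy–Schwarz inequality, for every $j$,
$$|\rho_{j,n}-\rho_{j,n'}|\le2\|z_n-z_{n'}\|\le C\Big(\alpha(J)+\sqrt{(|n-n'|+1)D(J)}\Big)\qquad(n,n'\in J).\tag{3.3}$$

*Step 2: one idle mapping is harmless.* We claim that for every $\varepsilon>0$ there are $m\in\mathbb N$ and $\eta>0$ with the following property. If, for some $t\ge n$ and $i\le m$,
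$$
\begin{gathered}
\rho_{j,n}\le\eta\quad(j\le m,\ j\ne i),\qquad\rho_{j,t}\le\eta\quad(j\le m),\\
\alpha([n,t])+D([n,t])+\sigma_i([n,t))\le\eta,
\end{gathered}\tag{3.4}
$$
then $\langle u-x^*,x_n-x^*\rangle\le\varepsilon$.

Otherwise take counterexamples $(n,t,i)$ with $m\to\infty$ and $\eta\to0$. Along a subsequence, $x_n\rightharpoonup w$, $x_t\rightharpoonup w'$, and all the limits below exist. By Lemmas 2.1–2.3, both $w$ and $w'$ lie in $\mathrm{EP}(G)\cap\mathrm{VI}(K,B)$, and $w'\in F_0$. It suffices to prove $w\in F$, since this contradicts $\langle u-x^*,w-x^*\rangle\ge\varepsilon$.

This is clear if $i\to\infty$. We may therefore suppose that $i$ is fixed, so that $T_jw=w$ for all $j\neq i$. Then (1.1) gives
$$\|x_{k+1}-w\|\le\|x_k-w\|+C(\alpha_k+\sigma_{i,k})\qquad\forall k,$$
whence $\lim\|x_t-w\|\le\lim\|x_n-w\|$. Since $D([n,t])\to0$, we also have $\|x_t-w_k\|-\|x_n-w_k\|\to0$ for each $k$. By density, $\lim\|x_t-w'\|=\lim\|x_n-w'\|$. Consequently
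$$
\begin{aligned}
\lim\|x_n-w\|^2\ge\lim\|x_t-w\|^2&=\lim\|x_n-w'\|^2+\|w-w'\|^2\\
&=\lim\|x_n-w\|^2+2\|w-w'\|^2 .
\end{aligned}
$$
Thus $w=w'\in F$, proving the claim.

*Step 3: the set $A=\{n:\langle u-x^*,x_n-x^*\rangle>\varepsilon\}$ is $\alpha$-thin.* Fix $m,\eta$ as in Step 2. Suppose that $n\in A$ and $\rho_{i,n}\le\eta$ for all $i\le m$. Taking $t=n$ in (3.4) shows that $\alpha_n+D_n>\eta$. Such $n$ form a thin set, by (3.2) and $\alpha_n\to0$. It remains to consider, for a fixed $i\le m$, those $n\in A$ with $\rho_{i,n}>\eta$.

Call a maximal set of consecutive $n$ with $\rho_{i,n}>\eta/2$ a *run*. On a run, $\sigma_{i,n}\le4D_n/\eta^2$. So $\sigma_i(J)$ is bounded over subintervals $J$ of runs with $\alpha(J)\le1$. By (W) and (C1), every run $R$ is finite, and $\alpha(R)\to0$ as $\min R\to\infty$.

Fix $M>1$. Write a late run as $R=(s,t)$, put $\theta=\alpha(R)$, and call $R$ *light* if $D([s,t])\le M\theta$. By (3.3), there is $c_1>0$ such that, for every sufficiently late light run and $\ell=\lceil c_1/\theta\rceil$,
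$$|\rho_{j,n}-\rho_{j,n'}|<\eta/2\qquad(j\ge1,\ \ n,n'\in[s,t],\ \ |n-n'|\le\ell).\tag{3.5}$$
In particular, every $n\in R$ with $\rho_{i,n}>\eta$ is more than $\ell$ steps from both $s$ and $t$. For $j\le m$, $j\ne i$, let
$$R_j=\{n\in R:\ \rho_{i,n}>\eta,\ \max(\rho_{j,n},\rho_{j,t})>\eta\}.$$
Every $n\in R$ with $\rho_{i,n}>\eta$ that lies in no $R_j$ satisfies (3.4), provided the light run is late enough. Hence it is not in $A$.

Suppose that $\alpha(R_j)\ge\theta/M$. Let $I$ begin at $\min R_j$. Let it end at $\max R_j$ if $\rho_{j,t}\le\eta$, and at $t-\ell-1$ otherwise. Let $I^-$ and $I^+$ be the adjacent intervals of length $\ell$. All three intervals lie in $R$, we have $R_j\subset I$, and (3.5) gives $\rho_{j,n}>\eta/2$ on $I^+$. Therefore
$$\ell\ge\frac{c_1}{M\alpha(I)},\qquad\sigma_i(R),\ \sigma_j(I^+)\le\frac{4M\theta}{\eta^2}\le\frac{4M^2\alpha(I)}{\eta^2}.$$
Thus $R_j\subset E_{ij}(\kappa;\alpha,\sigma)$ with $\kappa=\min\{c_1/M,\eta^2/(4M^2)\}$.

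Now let $V$ be a late interval with $\alpha(V)\le1$. The sets $[s,t]$ of the runs meeting $V$ lie in an interval of $\alpha$-mass at most $2$, and no point belongs to more than two of them. By (3.2), the runs that are not light have total $\alpha$-mass at most $C/M$. The sets $R_j$ with $\alpha(R_j)<\theta/M$ have total $\alpha$-mass at most $2m/M$. The other sets $R_j$ contribute $o(1)$ within $V$, by (P). Summing over $i\le m$ and then letting $M\to\infty$ completes Step 3.

*Step 4: convergence.* We have
$$\|x_{n+1}-x^*\|^2\le(1-\alpha_n)\|x_n-x^*\|^2+2\alpha_n\langle u-x^*,x_{n+1}-x^*\rangle .$$
Partition $\mathbb N$ into consecutive intervals $V_k$ with $1/2\le\alpha(V_k)\le1$. By (3.1), $\sum_{n\in V_k}\alpha_n\|x_{n+1}-x_n\|\to0$. Together with Step 3, this gives
$$\varepsilon_k:=2\sum_{n\in V_k}\alpha_n\max\{0,\langle u-x^*,x_{n+1}-x^*\rangle\}\to0 .$$
If $A_k=\|x_{\min V_k}-x^*\|^2$, then $A_{k+1}\le e^{-1/2}A_k+\varepsilon_k$, and $\|x_n-x^*\|^2\le A_k+\varepsilon_k$ on $V_k$. Hence $x_n\to x^*$. Since $\|y_n-x^*\|\le\|x_n-x^*\|$, also $y_n\to x^*$.

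For the converse, take $K=H=\mathbb R$, $G=0$, $B=0$, $u=1$ and $T_i=0$, and let all other mappings be the identity. Then $F=\{0\}$ and
$$x_{n+1}-x_n=\alpha_n(1-x_n)-\delta\sigma_{i,n}x_n.$$
If $|x_n|\le\eta<1$ for $n\ge\min J$, summation gives $(1-\eta)\alpha(J)\le2\eta+\eta\sigma_i(J)$. Thus $x_n\to0$ implies (W). □

To show that lapses can destroy convergence we need a geometric construction. We consider closed polygons whose directed edges carry the colors $0,1,2$. An edge is identified with its displacement vector, which may be zero. Let $Y_0(\mathcal P)$ be the set of all vertices of $\mathcal P$. For $c=1,2$, let $Y_c(\mathcal P)$ be the set of endpoints of its edges of color $c$.

**Lemma 3.2.** *There are $w\in\ell^2\setminus\{0\}$ and a sequence of closed polygons $\mathcal P_r$ in the ball of radius $1/2$ about $0$, each with vertices $0,w,2w,\dots,0$, such that:*

1. *the first two edges and the last edge have color $0$, and so does at least one of any two consecutive edges;*
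2. *if $D$ is an edge of $\mathcal P_r$ of color $c\in\{1,2\}$, then $\langle D,y\rangle\ge0$ for all $y\in Y_c(\mathcal P_r)$, and $\langle D,w\rangle\ge0$ when $c=2$;*
3. *if $D$ is an edge of $\mathcal P_r$ of any color $c$, then $\liminf_{s\to\infty}\min_{y\in Y_c(\mathcal P_s)}\langle D,y\rangle\ge0$.*

*Proof.* We build an infinite chain, cut it off, and return to $0$. It suffices to obtain uniformly bounded polygons and rescale at the end. Let $\{e_k\},\{f_j\},\{g_j\},\{g'_r\}$ together be orthonormal.

*Step 1: the chain.* For an integer $k\ge0$ and $k\le\tau\le k+1$, put
$$V(\tau)=\cos\tfrac{\pi(\tau-k)}2\,e_k+\sin\tfrac{\pi(\tau-k)}2\,e_{k+1},\qquad V_j=V(\log j).$$
Direct inspection shows that $\tau\mapsto\langle V(\tau),V(\tau')\rangle$ is nondecreasing for $\tau\le\tau'$ and vanishes for $\tau\le\tau'-2$. Also $\|V_{j+1}-V_j\|\le2/j$.

Below, all indices $i,j,l$ are at least $j_0$, where $j_0$ is so large that the stated asymptotic comparisons hold. Set
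$$M_j=\lceil\exp(1.1^j)\rceil,\qquad\varepsilon_j=\frac1{j\sqrt{M_j}},\qquad t_j=M_j^{-2/3},\qquad\omega_j^2=\frac{20^j}{t_{j+1}},$$
$$R_j=1+\sum_{i<j}i^{-3/2}\le2,\qquad Z_j=\sum_{i<j}\omega_if_i,\qquad h_j=\frac1{M_j}\sum_{i<j}\frac{g_i}{\varepsilon_i},\qquad\Gamma_j=\sum_{i<j}\varepsilon_i^{-2}.$$
Then
$$t_j\|Z_j\|^2\le20^j/19,\qquad\Gamma_j\le j^3M_{j-1}=o(j^{-3/2}M_j).\tag{3.6}$$
Define
$$
\begin{gathered}
X_j=R_jV_j+t_jZ_j,\qquad S_j=j^{-3/2}V_{j+1}+t_{j+1}\omega_jf_j,\\
\Delta_j=R_j(V_{j+1}-V_j)-(t_j-t_{j+1})Z_j .
\end{gathered}
$$
Thus $X_{j+1}=X_j+S_j+\Delta_j$, $\Delta_j\to0$ and $X_j\rightharpoonup0$.

*Stage $j$* of the chain runs from $X_j$ to $X_{j+1}$ along $4M_j+1$ edges. Each edge is $S_j/(4M_j+1)$ plus an extra term. The first edge has color $0$ and extra term $\varepsilon_jg_j$. It is followed by $M_j$ rounds of four edges, of colors $1,0,2,0$, with extra terms
$$\Delta_j/M_j+h_j,\qquad-2\varepsilon_jg_j,\qquad-h_j,\qquad2\varepsilon_jg_j .$$
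In the last round, $2\varepsilon_jg_j$ is replaced by $\varepsilon_jg_j$. Every vertex of stage $l$ has the form
$$y=AV_l+A'V_{l+1}+tZ_l+\nu t_{l+1}\omega_lf_l+\zeta\varepsilon_lg_l+\chi h_l,\tag{3.7}$$
where $A,A'\ge0$, $1\le A+A'\le2$, $t\in[t_{l+1},t_l]$, $\nu\in[0,1]$, $\zeta\in\{0,\pm1\}$ and $\chi\in\{0,1\}$. In particular, $\|y\|\le3$. At endpoints of edges of color $1$ we have $\zeta=1$, and at those of color $2$ we have $\zeta=-1$.

*Step 2: signs along the chain.* Let $D$ be an edge of stage $j$ and $y$ a vertex of stage $l$. If $D$ has color $1$ or $2$, assume that $y$ is an endpoint of an edge of that color. We show that
$$\langle D,y\rangle\ge0.\tag{3.8}$$

Suppose first that $l<j$. We have $\langle S_j,y\rangle\ge0$ and $\langle g_j,y\rangle=0$, which settles color $0$. For color $1$, use $\langle h_j,y\rangle\ge1/M_j$ and $|\langle\Delta_j,y\rangle|\le1$. For color $2$, use $-\langle h_j,y\rangle\ge(1-\Gamma_l/M_l)/M_j\ge0$.

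Now suppose that $l\ge j$. From (3.7),
$$\langle S_j,y\rangle\ge\tfrac12j^{-3/2}\quad(j\le l<j+20),\qquad\langle S_j,y\rangle\ge20^jt\quad(l>j).\tag{3.9}$$
If $l=j$, then $\langle\Delta_j,y\rangle\ge-8/j^2-20^jt_j$. If $l>j$, the monotonicity property of $V$ and (3.6) give $\langle\Delta_j,y\rangle\ge-20^jt/19$. In both cases $\langle\Delta_j,y\rangle\ge-\langle S_j,y\rangle/10$. The part of $D$ orthogonal to all the $g_i$ therefore contributes at least
$$\langle S_j,y\rangle/(10M_j)\tag{3.10}$$
to $\langle D,y\rangle$.

If $l=j$, the remaining contribution has absolute value at most $2\varepsilon_j^2+\Gamma_j/M_j^2=o(j^{-3/2}/M_j)$, which is dominated by (3.10). If $l>j$, its absolute value is at most $2/M_l$, so we need $\langle S_j,y\rangle\ge20M_j/M_l$. For $l<j+20$ this follows from (3.9) and $M_j/M_{j+1}=o(j^{-3/2})$. For $l\ge j+20$ it follows from
$$\langle S_j,y\rangle\ge t_{l+1}\ge M_l^{-3/4},\qquad M_j/M_l\le M_l^{-4/5}.$$
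This proves (3.8).

Put $w=X_{j_0}/2$, and begin the chain with the edges $0\to w\to2w$, both of color $0$. By (3.7), $\langle w,y\rangle\ge0$ at every vertex. Every edge of color $0$ or $2$ has nonnegative inner product with $w$. Hence (3.8) holds for the enlarged chain.

*Step 3: the return to $0$.* The series $h=2\sum_lt_lg_l/\varepsilon_l$ converges, since its coefficients are $2lM_l^{-1/6}$. Moreover,
$$0\le\langle h,h_l\rangle\le2l^3M_{l-1}^{1/3}/M_l\le t_l.$$
In stage $l$ we thus have $\langle h,y\rangle\ge t_l$ at endpoints of color $1$, and $\langle h,y\rangle\le-t_l$ at endpoints of color $2$.

Fix $r>j_0$. There is $\Lambda_r>0$ with $\langle X_r,y\rangle\le\Lambda_rt_l$ for every $l$ and every vertex $y$ of stage $l$. Indeed, for large $l$ this inner product equals $t_rt\|Z_r\|^2$, and only finitely many vertices remain. Choose an integer $N\ge r\Lambda_r\|h\|$. Follow the chain as far as $X_r$, and append $N$ rounds of the edges
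$$0,\qquad(\Lambda_rh-X_r)/N,\qquad0,\qquad-\Lambda_rh/N,$$
of colors $0,1,0,2$. Finish with a zero edge of color $0$. The resulting polygon is closed.

Its new edges satisfy (3.8) against the entire infinite chain, and those of color $2$ are orthogonal to $w$. Its new vertices lie within $1/r$ of the segment $[0,X_r]$, so they tend weakly to $0$, uniformly, as $r\to\infty$. This proves (1), (3) and the last assertion of (2).

All vertices have norm at most $4$, so $|\langle D,y\rangle|\le32$. In the $r$th polygon, add $g'_r$ to the initial vertex and $33g'_r$ to the final vertex of every edge of color $1$. Add $-g'_r$ and $-33g'_r$ in the same way for color $2$. By (1), no vertex is changed twice. The first assertion of (2) now holds, and the other assertions are unaffected. □

**Theorem 3.3.** *Let $\alpha$ satisfy* (C1)*, let $b_{k,n}\ge0$ with $\sum_kb_{k,n}\le1/2$, and let $i\ne j$. Suppose that for every $\kappa\ge1$ there is a finite family of pairwise disjoint $\kappa$-lapses of $(i,j)$ for $(\alpha,b)$, contained in $[\kappa,\infty)$, such that:*

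- *each lapse has mass at most $1/\kappa$, and the masses add up to at least $\kappa$;*
- *the smallest interval containing the family has $\alpha$-mass at most $1/\kappa$ outside the middles.*

*Then there are weights $\sigma_{k,n}\ge b_{k,n}$ satisfying* (C2)*, a point $u\in\ell^2$, and nonexpansive self-maps $T_k$ of $\ell^2$ fixing $0$, for which (1.1) with $G=0$ and $B=0$ does not converge weakly from any starting point. If $b$ satisfies (1.2), so does $\sigma$.*

*Proof.* We may take $(i,j)=(1,2)$. The scheme is $x_{n+1}=\Phi_n(x_n)$, where
$$\Phi_n(x)=\alpha_nu+(1-\alpha_n)x+\delta\sum_k\sigma_{k,n}(T_kx-x).$$
This map is $(1-\alpha_n)$-Lipschitzian. Write $H=H_0\oplus H_1\oplus\cdots$ with each summand a copy of $\ell^2$, and let $P_r$ be the projection onto $H_r$. Place the polygons of Lemma 3.2 in $H_0$, and put $u=w/\|w\|^2$. We prescribe an approximate orbit $\xi_n$ on successive intervals $V_r$, called *epochs*, and then define the mappings.

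*Step 1: the $r$th epoch.* Suppose that the earlier epochs and numbers $1=\lambda_0>\dots>\lambda_{r-1}>0$ have been chosen. By Lemma 3.2(3), there is a polygon $\mathcal P$ such that
$$\langle D,y\rangle\ge-\lambda_{r-1}/8\tag{3.11}$$
whenever $D$ is an edge of color $c$ of a previously used polygon and $y\in Y_c(\mathcal P)$. Let $m$ be the number of edges of $\mathcal P$.

Take $\kappa$ very large in terms of $r,m,\delta,w$ and all previous choices. From the corresponding family, retain the first lapses, with total mass in $[r,r+1]$. Let $V_r$ be the smallest interval containing them.

The points $\xi_n$ will go once around $\mathcal P$ in each lapse. A vertex $y$ is lifted to the unit vector $y+\sqrt{1-\|y\|^2}\,e$. Here $e\in H_r$ is a *new* unit vector, meaning one orthogonal to all those used so far. The only exception is that the initial vertex $0$ keeps the lift of the final vertex of the preceding lapse in this epoch, if there is one. We call the lifts of the initial and final vertices *home points*.

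An edge with lifted endpoints $\hat y,\hat y'$ is replaced by the semicircle
$$\gamma(s)=\frac{\hat y+\hat y'}2-\cos s\,\frac{\hat y'-\hat y}2+\sin s\,\frac{\|\hat y'-\hat y\|}2\,e,\qquad0\le s\le\pi,$$
with another new $e\in H_r$. It lies on the unit sphere, and its $H_0$-component moves monotonically along the edge.

In a lapse of mass $\theta$, each semicircle is traversed in $\ell=\lfloor\kappa/(m\theta)\rfloor$ steps, as follows. Put
$$\varphi=\frac\pi{1+\delta\ell/8},\qquad\eta_k=\frac14\sin^2\frac{\pi k}\ell,\qquad \tau_k=\delta\varphi\sum_{k'<k}\eta_{k'}.$$
Then $\tau_\ell=\pi-\varphi$. The successive points are $\gamma(\tau_0),\dots,\gamma(\tau_{\ell-1})$ and then $\gamma(\pi)$. Since $\kappa$ is large, we may assume that $\varphi\le\lambda_{r-1}/32$.

The first edge is traversed in the last $\ell$ steps of $I^-$, ending at a lift $\hat w$ of $w$. During $I$ we let $\xi_{n+1}=\alpha_nu+(1-\alpha_n)\xi_n$. These points have the form $\hat w+\theta'(u-\hat w)$ with $0\le\theta'\le\theta$. Because $\langle u-\hat w,\hat w\rangle=0$, their norms lie in $[1,1+O(\theta^2)]$. Their $H_0$-components lie in $[w,2w]$, both before and after normalization.

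We normalize the last of these points and use it in place of $\hat w$ as the start of the second semicircle. The remaining edges are traversed consecutively in $I^+$. At all other times of the epoch, $\xi_n$ stays at the current home point. Finally, choose $0<\lambda_r\le\lambda_{r-1}/64$ with $\lambda_r|V_r|\le2^{-r}$.

*Step 2: the weights.* Assign the indices $1$ and $2$ to the traversals of colors $1$ and $2$, respectively. Assign to each traversal of color $0$ its own previously unused index $k\ge4$. Choose these finitely many indices so large that
$$\sum_{k\text{ chosen in epoch }r}\ \sum_{n\le\max V_r}b_{k,n}\le2^{-r}.\tag{3.12}$$
During a traversal, add $\eta_0,\dots,\eta_{\ell-1}$ to the successive $b$-weights of its index. At every time, add whatever remains of the total $1-\alpha_n$ to index $3$. This is possible because $\alpha_n\le1/4$ in the epochs. The resulting weights $\sigma$ dominate $b$. Since $\ell\to\infty$ and $\alpha_n\to0$, they satisfy (1.2) if $b$ does. For all unassigned indices, including $3$, let $T_k$ be the identity.

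*Step 3: the mappings.* For a traversal in epoch $r$, call $x=\gamma(s)$, $0\le s\le\pi-\varphi$, a *moving point* of its index, and put $\tilde x=\gamma(s+\varphi)$. The *resting points* of index $1$ are the home points. Those of index $2$ are the home points, the points of the semicircles of the first edge, and the points $\xi_n$ with $n$ in a middle. For a resting point put $\tilde x=x$.

On the moving and resting points of index $k$ in epoch $r$, prescribe
$$T_kx=\tilde x-\lambda_rP_r\tilde x.$$
Prescribe also $T_k0=0$. If $k\ge4$ was chosen in epoch $r$, prescribe $T_k\xi_n=\xi_n$ throughout all later epochs.

We check that these prescriptions are nonexpansive, and hence consistent. Always $\|\tilde x\|=\|x\|\le2$ and $\|P_r\tilde x\|^2\ge3/4$. In particular, $\|T_kx\|\le\|x\|$.

Let $x,y$ belong to the same index and epoch. If they lie on one traversal of that index, or both are resting points, then $\langle\tilde x,\tilde y\rangle=\langle x,y\rangle$. Otherwise the index is $1$ or $2$. By Lemma 3.2(1), the $H_r$-components of $x,\tilde x$ are then orthogonal to those of $y,\tilde y$. Hence
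$$\langle\tilde x,\tilde y\rangle-\langle x,y\rangle=\langle P_0(\tilde x-x),P_0\tilde y\rangle+\langle P_0x,P_0(\tilde y-y)\rangle\ge0 .$$
Indeed, each $H_0$-displacement is a nonnegative multiple of an edge of the relevant color, so Lemma 3.2(2) applies. Thus $\|\tilde x-\tilde y\|\le\|x-y\|$, and applying $I-\lambda_rP_r$ preserves this inequality.

Next let $x$ be a moving or resting point of index $k$ in epoch $r$, and let $y$ be a point of a later epoch at which $T_k$ is prescribed. The vector $P_0(\tilde x-x)$ is an edge multiplied by a number in $[0,1]$. So (3.11), convexity and the last assertion of Lemma 3.2(2) give $\langle\tilde x-x,y\rangle\ge-\lambda_r/8$. Since $P_ry=0$,
$$\|T_kx-y\|^2=\|\tilde x-y\|^2-(2\lambda_r-\lambda_r^2)\|P_r\tilde x\|^2\le\|x-y\|^2-\lambda_r/2 .$$
As $\|x-y\|\le4$, it follows that $\|T_kx-y\|\le\|x-y\|-\lambda_r/16$. Our choices of the later $\varphi$ and $\lambda$ ensure that $\|T_ky-y\|\le\lambda_r/16$. Hence $\|T_kx-T_ky\|\le\|x-y\|$. The remaining pairs consist of fixed points. Extend each $T_k$ to $H$ by Lemma 2.2(b).

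*Step 4: comparison with the true orbit.* We estimate $\sum_{n\in V_r}\|\Phi_n(\xi_n)-\xi_{n+1}\|$. Since $\|\gamma''\|\le1$,
$$\big\|\gamma(\tau_k)+\delta\eta_k(\gamma(\tau_k+\varphi)-\gamma(\tau_k))-\gamma(\tau_{k+1})\big\|\le\delta\eta_k\varphi^2 .$$
Including its last jump, a traversal therefore contributes at most $(\pi+1)\varphi=O(m\theta/\kappa)$. Normalization contributes $O(\theta^2)$ per lapse.

Consider next the $b$-weights of $T_1$ and $T_2$. The point $\xi_n$ can fail to be a resting point of index $1$ only inside a lapse, and of index $2$ only in $I^+$. By Definition 2.4, these times contribute $O(\theta/\kappa)$ per lapse.

The anchor outside the middles contributes $O(1/\kappa)$ in total. The terms involving $\lambda_r$ contribute $O(2^{-r})$. The mappings with indices $k\ge4$ chosen in earlier epochs fix $\xi_n$. The $b$-weights of those chosen in this or later epochs contribute $O(2^{-r})$, by (3.12). The total error is thus
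$$O\big(m^2(r+1)/\kappa+2^{-r}\big),$$
which tends to $0$ by the choice of $\kappa$.

The true orbit is bounded, and the lapses preceding the last one in $V_r$ have total mass at least $r-1$. Since $\Phi_n$ is $(1-\alpha_n)$-Lipschitzian, $\|x_n-\xi_n\|\to0$ uniformly from the start to the completion of the last lapse of $V_r$. There $P_0\xi_n$ takes both values $0$ and $w$. Hence $\langle x_n,w\rangle$ has the two cluster values $0$ and $\|w\|^2$. □

We can now prove the characterization.

**Theorem 3.4.** *Let $0<a_n\le1$ with $\sum_na_n=\infty$, and let $b_{i,n}\ge0$ with $\sum_ib_{i,n}\le1/2$. The following are equivalent.*

(a) *The scheme (1.1) converges strongly to $P_Fu$ for all data and all parameters satisfying* (C1)*,* (C2) *and*
$$\alpha_n=o(a_n),\qquad\sigma_{i,n}\ge b_{i,n}.$$

(b) *Both of the following conditions hold:*

- (W\*) *for every $i$, $\ \sup_Ja(J)/(1+b_i(J))<\infty$, the supremum being over all intervals;*
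- (P\*) *for all $i\ne j$, there is $\kappa>0$ such that $a\big(E_{ij}(\kappa;a,b)\big)<\infty$.*

*If $b$ satisfies (1.2), the equivalence remains true when* (a) *is restricted to weights satisfying (1.2).*

*Proof.* Assume (b), and let $\alpha,\sigma$ be as in (a). Condition (W) is immediate. Fix $i\ne j$, take $\kappa$ from (P\*), and let $\kappa'>0$. Since $\alpha_n=o(a_n)$ and $\sum a_n=\infty$, every interval $I$ containing a sufficiently large integer satisfies $\alpha(I)\le(\kappa'/\kappa)a(I)$. A $\kappa'$-lapse for $(\alpha,\sigma)$ with such a middle is a $\kappa$-lapse for $(a,b)$. Thus $E_{ij}(\kappa';\alpha,\sigma)$ has finite $\alpha$-mass, and Theorem 3.1 gives (a).

Suppose that (W\*) fails for some $i$. Choose successive disjoint intervals $J_k$, $k\ge2$, with $a(J_k)\ge k^2(1+b_i(J_k))$. Put $\alpha_n=a_n/k$ on $J_k$ and $\alpha_n=2^{-n}a_n$ elsewhere. Let $\sigma=b$, except that the remaining weight is added to one index other than $i$. Then (W) fails, so (a) fails by Theorem 3.1.

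Suppose finally that (W\*) holds and (P\*) fails for $(i,j)$. Choose $C\ge1$ with $a(J)\le C(1+b_i(J))$ for all $J$, and let $\kappa\ge2C$. The whole interval $L$ of a $\kappa$-lapse satisfies $a(L)\le C+Ca(L)/\kappa$, so
$$a(L)\le2C.\tag{3.13}$$
In particular, a lapse containing a sufficiently late time lies entirely beyond any prescribed time.

We claim that there are arbitrarily late finite families of pairwise disjoint $\kappa$-lapses with arbitrarily large total mass. Cover a late finite subset of $E_{ij}(\kappa;a,b)$ of large $a$-mass by a minimal family of middles. Taking alternate members, we retain disjoint middles with at least half that mass.

Group the corresponding lapses into maximal overlapping chains. Replace each group by one triple, consisting of the $I^-$ of its first middle, the smallest interval containing its middles, and the $I^+$ of its last middle. The new mass is at least the sum of the old masses, and the new triple lies in the union of the old ones. The inequalities of Definition 2.4 therefore persist. The new lapses are disjoint, proving the claim.

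For each integer $k\ge2C$, choose such a family of $k^2$-lapses, beyond time $k$ and beyond the previous families, with total mass at least $k^2$. Put $\alpha_n=a_n/k$ on its middles and $\alpha_n=2^{-n}a_n$ at all other times. Then (C1) holds and $\alpha_n=o(a_n)$.

For $(\alpha,b)$, the $k$th family consists of $k$-lapses. By (3.13) each has mass at most $2C/k$, and their total mass is at least $k$. The smallest interval containing them has $\alpha$-mass at most $2^{1-k}$ outside the middles. Theorem 3.3 applies, and (a) fails.

Both counterexamples preserve (1.2), which proves the last assertion. □

For the corollaries we note one consequence of (W). Fix $\kappa$ and $0<\varepsilon\le\kappa/2$. Choose $N$ with $\alpha(J)\le\varepsilon(1+\sigma_i(J))$ for $J\subset[N,\infty)$. The whole interval $L$ of a $\kappa$-lapse then satisfies
$$\alpha(L)\le2\alpha(L\cap[1,N))+2\varepsilon.$$
So only finitely many $\kappa$-lapses begin before a given time, and their masses tend to $0$. To verify (P), it is therefore enough to exclude late lapses of small mass.

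**Corollary 3.5.** (a) *If $\alpha_n/\sigma_{i,n}\to0$ for every $i$, then (1.1) converges strongly to $P_Fu$ for all data.*

(b) *If $\liminf_n(\sigma_{i,n}+\sigma_{j,n})>0$ for all $i\ne j$, then such convergence holds if and only if* (W) *holds.*

(c) *Let $\sum_i b_{i,n}\le1/2$. The bounds $\sigma_{i,n}\ge b_{i,n}\ge0$ force such convergence for every $\alpha$ satisfying* (C1) *if and only if, for each $i$, there is $L_i$ with $\inf_nb_i([n,n+L_i])>0$.*

*Proof.* In (a), condition (W) is clear, and $\sigma_i(I)\le\alpha(I)/\kappa$ is impossible for late $I$. In (b), a lapse has $\sigma_i(I^+)+\sigma_j(I^+)\le2\theta/\kappa$, which is impossible for late lapses of small mass.

For (c), take $a_n=1$ in Theorem 3.4. The stated condition is then (W\*). It implies (P\*), because (3.13) contradicts $|I^+|\ge\kappa/\theta$ when $\kappa>4C^2$. □

**Corollary 3.6.** *Let $\alpha_n=1/(n+1)$ and $0\le q\le p<1$. Consider weights such that, for all $i\ne j$,*
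$$\liminf_n\sigma_i([n,n+n^p])>0,\qquad\liminf_n\,(\sigma_i+\sigma_j)([n,n+n^q])>0.\tag{3.14}$$

(a) *If $p+q<1$, then (1.1) converges strongly to $P_Fu$ for all data.*

(b) *If $p+q>1$, there are data in $\ell^2$ and weights satisfying (3.14), (1.2) and $\sigma_{i,n}\ge2^{-i}$ for $i\ge3$, for which (1.1) does not converge weakly.*

*Proof.* (a) Cutting an interval into the windows of the first condition in (3.14) gives (W). By the same condition, a late $\kappa$-lapse of small mass beginning at $n$ has length $O(n^p)$. So $\theta=O(n^{p-1})$. The second condition gives $|I^+|=O(n^q)$. Hence $\kappa\le\theta|I^+|=O(n^{p+q-1})$, which is impossible for large $n$.

(b) Here $q>0$ and $p>1/2$. Take $n_1$ large and put $n_{k+1}=n_k+\lfloor n_k^p/2\rfloor$. Let $Z$ consist of the last $\lfloor n_k^q/4\rfloor$ integers of every block $[n_k,n_{k+1})$. Put $b_{i,n}=2^{-i}$ for $i\ge3$, and
$$b_{1,n}=\frac18\max\Big\{0,1-\frac{\operatorname{dist}(n,\{n_k\})}{\log(n+1)}\Big\},\qquad b_{2,n}=\frac18\min\Big\{1,\frac{\operatorname{dist}(n,Z)}{\log(n+1)}\Big\}.$$
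This array satisfies (1.2) and (3.14).

Given $\kappa$, delete $\lceil2\log n_k\rceil$ integers from both ends of the $k$th block. Split the rest into $I^-,I,I^+$ with $|I^\pm|=\lceil3\kappa n_k^{1-p}\rceil$. Then $\alpha(I)\sim n_k^{p-1}/2$. Since $1-p<q$, this triple is a $\kappa$-lapse of $(1,2)$ for large $k$. The proportion of the block's $\alpha$-mass outside $I$ tends to $0$. Theorem 3.3 therefore applies. □

**Remark 3.7.** The prototypes $\alpha_n=1/(n+1)$ and $\sigma_{i,n}=n/(2^i(n+1))$ of [1] fall under Corollary 3.5(a). With the same anchor, the recurrence exponents $(p,q)=(0.99,0.009)$ guarantee strong convergence, whereas $(0.99,0.011)$ do not. Corollary 3.6 makes no assertion on the line $p+q=1$.

## References

[1] B. Ali, "Fixed points approximation and solutions of some equilibrium and variational inequalities problems," *International Journal of Mathematics and Mathematical Sciences*, vol. 2009, Article ID 656534, 2009.

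[2] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[3] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.

[4] H. H. Bauschke, "The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 202, pp. 150–159, 1996.

[5] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Analysis*, vol. 67, pp. 2350–2360, 2007.

[6] P.-E. Maingé, "Approximation methods for common fixed points of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 469–479, 2007.

[7] S. Takahashi and W. Takahashi, "Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 331, pp. 506–515, 2007.

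[8] P. Tseng, "On the convergence of the products of firmly nonexpansive mappings," *SIAM Journal on Optimization*, vol. 2, pp. 425–434, 1992.

[9] J. M. Dye and S. Reich, "Unrestricted iterations of nonexpansive mappings in Hilbert space," *Nonlinear Analysis*, vol. 18, pp. 199–207, 1992.

[10] P. A. Borodin and E. Kopecká, "Weak limits of consecutive projections and of greedy steps," *Proceedings of the Steklov Institute of Mathematics*, vol. 319, pp. 56–63, 2022.

[11] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[12] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[13] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel Journal of Mathematics*, vol. 219, pp. 271–286, 2017.

[14] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

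[15] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.
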